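# PRESSURE CORRECTION METHODS WITH INNER ITERATIONS OF FIXED ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pressure correction schemes for incompressible flow solve a Poisson problem in every time step. We ask whether this solve may be replaced by an arbitrary, possibly nonlinear, inner iteration that reduces the energy norm of the error by a fixed factor β. For the usual BDF2 scheme it may not: for every β > 0 there are linear model problems and such iterations that make it exponentially unstable. We modify the scheme by carrying residuals forward and, if necessary, damping the pressure update. For every β < 1, with a constant step size and a sufficiently small fixed relative tolerance in the velocity solve, the new scheme is energy stable for all step sizes, meshes and viscosities. For the mini-element and fixed positive viscosity, subsequences converge to weak solutions of the Navier–Stokes equations. For smooth solutions and accurate starting values, the velocity is second order accurate in time. This holds in the mean square on convex domains for fixed viscosity, and uniformly in the viscosity on the torus with grad-div stabilization.

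**Key words.** Saddle point problems, inner iterations, projection methods, Navier–Stokes equations.

**AMS subject classifications.** 65F10, 65M12, 65M60, 76D05.

## 1. Introduction.

This paper concerns the time integration of the constrained system

$$Mu'+Au+N(u)u+B^tp=f,\qquad Bu=0. \tag{1.1}$$

The mass matrix $M$ is symmetric and positive definite, $A$ is symmetric and positive semidefinite, and $N(u)$ is skew-symmetric and linear in $u$. The main example is a discretization of the Navier–Stokes equations. We fix a symmetric, positive definite matrix

$$H\ge BM^{-1}B^t, \tag{1.2}$$

which in that example is a discrete Laplacian for the pressure. We write $\|x\|_F^2=x^tFx$.

Let $\tau$ be the time step and let $\zeta$ be the backward shift, $\zeta a^n=a^{n-1}$. Put

$$\delta=1-\zeta,\qquad D=\delta+\tfrac12\delta^2,\qquad E=1-\tfrac23D\delta=\tfrac13(7\zeta-5\zeta^2+\zeta^3).$$

After elimination of the projected velocity, the BDF2 pressure correction scheme [11] [13] reads

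$$MDu^n+\tau(A+N_n)u^n+\tau B^tEp^n=\tau f^n, \tag{1.3}$$

$$Hp^n=Hp^{n-1}+\frac{3\omega}{2\tau}Bu^n, \tag{1.4}$$

with $N_n=N(2u^{n-1}-u^{n-2})$ and $\omega=1$. It is unconditionally stable, and its velocity is second order accurate [11] [18]. These results assume exact solves. In large computations one often stops an iteration for (1.4) at a relative tolerance, or applies a single multigrid cycle.

For stationary saddle point problems, Bank, Welfert and Yserentant [3] justified this practice. Their method rests on an approximate block factorization, as does pressure correction [17]. They proved that any inner solver with relative error $\beta<1/3$ gives convergence when the iteration for the leading block converges, and that a smaller fixed $\beta$ recovers the rate of that iteration. Their proof covers nonlinear solvers because it uses a norm that does not depend on the inner solver. See [5] [21] for later refinements.

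The time dependent question is different, because a flow with little viscosity has no contraction with which to absorb errors. Some cases are understood. One step of a fixed symmetric iteration with matrix $\hat C\ge H$ merely replaces $H$ by $\hat C$ in (1.4). Such replacements are stable [12], but in an energy that depends on $\hat C$. For parabolic equations, a fixed number of iterations from an extrapolated guess preserves the order [4] [7]. Good initial guesses for the pressure are constructed in [8], and a solution dependent tolerance based on the spurious pressure work is proposed in [1]. We know of no earlier result giving unconditional stability and second order accuracy for (1.1) with a general pressure solver of fixed accuracy.

Our method has two parameters, a damping factor $0<\omega\le1$ and an integer $\ell\ge1$. Let

$$K=M+\tau A,\qquad T=\zeta+(\zeta-\zeta^{\ell+1})/\ell .$$

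Given $u^n,p^n$ for $n=0,1,2$, set $\xi^n=0$ for $n\le2$, $p^n=p^0$ for $n<0$, and $s^2=Hp^2$. For $n\ge3$ proceed as follows.

**Step 1 :** *Compute a velocity $u^n$ whose residual*

$$\xi^n=2\xi^{n-1}-\xi^{n-2}+\tau f^n-MDu^n-\tau(A+N_n)u^n-\tau B^tEp^n \tag{1.5}$$

*satisfies*

$$\|\xi^n\|_{K^{-1}}\le\alpha\|u^n-\tilde u^n\|_K,\qquad \tilde u^n=3u^{n-1}-3u^{n-2}+u^{n-3}. \tag{1.6}$$

**Step 2 :** *Update the right-hand side,*

$$s^n=s^{n-1}+\frac{3\omega}{2\tau}Bu^n. \tag{1.7}$$

**Step 3 :** *Starting from $Tp^n$, compute by any method a pressure $p^n$ with*

$$\|p^n-H^{-1}s^n\|_H\le\beta\,\|Tp^n-H^{-1}s^n\|_H. \tag{1.8}$$

For $\alpha=\beta=0$ this is (1.3)–(1.4). The essential change is that (1.7) contains $s^{n-1}$ where (1.4) contains $Hp^{n-1}$, so that no residual is discarded.

The ingredients have a history. Hirt and Harlow [15] fed the divergence left by an incomplete solve into the next time step. That correction is already implicit in (1.3)–(1.4), and section 3 shows that it is not enough. Accumulating residuals is the principle of sigma-delta quantization and of error feedback in optimization [20]. The sparse predictor $T$ is of the type used by Güntürk [14], and (1.6) resembles the relative error criteria of [19].

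We call $(\beta,\ell,\omega)$ *admissible* if $(1+2/\ell)\beta<1$ and

$$(1-\omega)t^4+3\omega>4\omega\Gamma t\quad(0\le t\le2),\qquad \Gamma=\frac{13}{4}\,\frac{(\ell+1)\beta}{1-(1+2/\ell)\beta}. \tag{1.9}$$

Since $4\Gamma t\le3+\Gamma^4t^4$, condition (1.9) holds whenever $\omega<1/(1+\Gamma^4)$. Hence **every $\beta<1$ belongs to an admissible triple**. For $\beta\le1/10$ one can take $\ell=1$ and $\omega=1/2$. For $\beta<3/61$ one can take $\ell=\omega=1$.

In section 2 we prove unconditional stability for all admissible triples and sufficiently small $\alpha$. In section 3 we show that (1.3)–(1.4) lacks this property for every $\beta>0$, whatever fixed linear extrapolation supplies the initial guess, and that $3/61$ is sharp. Section 4 bounds the error and the work. Section 5 contains the convergence theorems for the Navier–Stokes equations.

Three limitations should be stated. The step size is constant. The damping factor that we can guarantee is only of order $(1-\beta)^8$ as $\beta\to1$, so a weak solver should in practice be repeated. Finally, our counterexamples concern the class of all solvers of accuracy $\beta$; we do not claim that the conjugate gradient method itself produces them.

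## 2. Analysis of Stability.

After a change of basis, $M=I$. Let $V$ be the velocity space. We regard it as a subspace of a Hilbert space $X$, with norm $|\cdot|$, in which each pressure $p$ has a gradient $\nabla p$ satisfying

$$|\nabla p|=\|p\|_H,\qquad(\nabla p,v)=p^tBv\quad(v\in V).$$

By (1.2) this is always possible: identify $v$ with $(v,0)$ and put $\nabla p=(B^tp,(H-BB^t)^{1/2}p)$. Let $R$ be the space of gradients and $\Pi$ the orthogonal projection onto $R$. Then $\Pi v=\nabla H^{-1}Bv$ for $v\in V$.

Throughout this section the triple $(\beta,\ell,\omega)$ is admissible, and all constants depend on it alone. The $N_n$ are arbitrary matrices with $(N_nv,v)\ge0$. They may depend on the computed solution and may include upwinding or eddy viscosity.

**Lemma 2.1.** *There is $\alpha_0\in(0,1]$ such that the following holds for $\alpha\le\alpha_0$. Let $e^n,\xi^n\in V$, $\rho^n,\varepsilon^n,g^n\in R$, $F^n\in X$ and $\gamma_n\ge0$ vanish for $n<0$. Suppose that, for $0\le n\le J$ and $v\in V$,*

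$$\big(De^n+\tau(A+N_n)e^n+E\rho^n+E\varepsilon^n+\delta^2\xi^n,v\big)=(F^n,v), \tag{2.1}$$

$$\delta\rho^n=\tfrac32\omega\,\Pi e^n+g^n, \tag{2.2}$$

$$|\varepsilon^n|\le\beta|T\varepsilon^n-(1-T)\rho^n|+\gamma_n, \tag{2.3}$$

$$\|\xi^n\|_{K^{-1}}\le\alpha\|\delta^3e^n\|_K+\gamma_n. \tag{2.4}$$

*Define*

$$Y_j^2=|e^j|^2+|\rho^j|^2+\sum_{n\le j}\Big(\tau\|e^n\|_A^2+|\Pi e^n|^2+|\delta^2e^n|^2+|\varepsilon^n|^2+\|\xi^n\|_{K^{-1}}^2\Big),$$

$$\Phi=\max_{-1\le j\le J}\sum_{n\le j}(F^n,e^n),\qquad G=\sum_{n\le J}|g^n|+\Big(\sum_{n\le J}\gamma_n^2\Big)^{1/2}.$$

*Then $Y=\max_{j\le J}Y_j$ satisfies $Y^2\le C(\Phi+G^2)$.*

*Proof.* Fix $j\le J$. Sums run over $n\le j$, and $|||a|||^2=\sum|a^n|^2$. For a sequence vanishing at negative indices, the BDF2 identity

$$4(Da^n,a^n)=\delta\big(|a^n|^2+|2a^n-a^{n-1}|^2\big)+|\delta^2a^n|^2$$

gives

$$Q(a)^2:=4\sum(Da^n,a^n)=|a^j|^2+|2a^j-a^{j-1}|^2+|||\delta^2a|||^2. \tag{2.5}$$

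If $a$ is replaced by zero after the index $j$, then $Q(a)$ is the $\ell^2(\mathbb Z)$ norm of its second difference. The triangle inequality and summation by parts therefore give

$$Q(a)\le4|||a|||,\qquad|||\delta a|||^2\le Q(a)\,|||a|||. \tag{2.6}$$

Put $d=\Pi e$ and $k=e-d$. By (2.2) and the definition of $E$,

$$E\rho=\rho-\omega Dd-\tfrac23Dg .$$

Equation (2.2) also yields

$$(\rho^n,d^n)=\frac{|\rho^n|^2-|\rho^{n-1}|^2+|\delta\rho^n|^2-2(\rho^n,g^n)}{3\omega},$$

$$|\delta\rho^n|^2\ge\tfrac94\omega^2|d^n|^2-3\omega|d^n||g^n| .$$

Take $v=e^n$ in (2.1) and sum. The terms containing $g$ are bounded by $CGY$, so

$$\begin{aligned}
&\frac{Q(k)^2}{4}+\frac{1-\omega}{4}Q(d)^2+\frac{3\omega}{4}|||d|||^2+\frac{|\rho^j|^2}{3\omega}+\tau\sum\|e^n\|_A^2\\
&\qquad\le\Phi+CGY+|||E\varepsilon|||\;|||d|||+\Big|\sum(\delta^2\xi^n,e^n)\Big| .
\end{aligned}\tag{2.7}$$

We first estimate the pressure error $\varepsilon$. The absolute values of the coefficients of $T$ add up to $1+2/\ell$, and those of $E$ to $13/3$. Moreover,

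$$1-T=q(\zeta)\,\delta^2,\qquad q(\zeta)=\frac1\ell\sum_{i=1}^{\ell}(1+\zeta+\dots+\zeta^{i-1}), \tag{2.8}$$

where $q$ has positive coefficients with sum $(\ell+1)/2$. Thus (2.3) implies

$$\big(1-(1+2/\ell)\beta\big)|||\varepsilon|||\le\tfrac12(\ell+1)\beta\,|||\delta^2\rho|||+G .$$

Since $\delta^2\rho=\frac32\omega\,\delta d+\delta g$, we obtain

$$|||E\varepsilon|||\le\tfrac{13}{3}|||\varepsilon|||\le\omega\Gamma\,|||\delta d|||+CG. \tag{2.9}$$

By (2.6) there is $t\in[0,2]$ with $Q(d)=t^2|||d|||$ and $|||\delta d|||\le t|||d|||$. Consequently

$$\begin{aligned}
&\frac{1-\omega}{4}Q(d)^2+\frac{3\omega}{4}|||d|||^2-\omega\Gamma\,|||\delta d|||\;|||d|||\\
&\qquad\ge\tfrac14\big((1-\omega)t^4+3\omega-4\omega\Gamma t\big)|||d|||^2\ge c\,|||d|||^2,
\end{aligned}\tag{2.10}$$

with $c>0$ by (1.9).

Next consider the velocity residual. We have $\sum\|\delta^3e^n\|_K^2\le64Y^2$, so (2.4) gives

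$$\Big(\sum\|\xi^n\|_{K^{-1}}^2\Big)^{1/2}\le8\alpha Y+G. \tag{2.11}$$

Two summations by parts show that

$$\sum(\delta^2\xi^n,e^n)=(\delta\xi^j,e^j)-(\xi^{j-1},\delta e^j)+\sum(\xi^{n-2},\delta^2e^n).$$

The modulus of this expression is at most $CY(\alpha Y+G)$.

Insert this bound, (2.9) and (2.10) into (2.7). The remaining left-hand side controls $Q(k)^2$, $|||d|||^2$, $|\rho^j|^2$ and $\tau\sum\|e^n\|_A^2$. Together with (2.5), (2.6), (2.9) and (2.11), this bounds every term of $Y_j^2$. For $\alpha\le1$ we find

$$Y_j^2\le C(\Phi+GY+G^2+\alpha Y^2).$$

Take the maximum over $j$ and choose $\alpha_0$ with $C\alpha_0\le1/2$. □

From now on $\alpha\le\alpha_0$. We compare the computed solution with arbitrary velocities $U^n$ and pressures $P^n$, $0\le n\le J$, where $P^n=P^0$ for $n<0$. For $n\ge3$ their defects are

$$F^n=\tau f^n-DU^n-\tau(A+N_n)U^n-\tau\nabla EP^n,\qquad g^n=\tfrac32\omega\,\Pi U^n-\tau\nabla\delta P^n. \tag{2.12}$$

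We also set

$$I_0=\sum_{n=0}^2\big(\|u^n-U^n\|_K+\tau\|p^n-P^n\|_H\big),$$

$$\Delta=I_0+\sum_{n=3}^J|g^n|+\Big(\sum_{n=1}^J\tau^2\|\delta^2P^n\|_H^2+\sum_{n=3}^J\|\delta^3U^n\|_K^2\Big)^{1/2}. \tag{2.13}$$

**Lemma 2.2.** *Let $\sigma^n=\tau\nabla H^{-1}s^n$ for $n\ge2$ and $\sigma^n=\tau\nabla p^n$ for $n<2$. For $n\ge0$ put*

$$e^n=u^n-U^n,\qquad\rho^n=\sigma^n-\tau\nabla P^n,\qquad\varepsilon^n=\tau\nabla p^n-\sigma^n,$$

*and extend these three sequences by zero. Then the quantity $Y$ of Lemma 2.1 satisfies*

$$Y^2\le C\Big(\Delta^2+\max_{2\le j\le J}\sum_{n=3}^j(F^n,e^n)\Big). \tag{2.14}$$

*Proof.* For $n\ge3$, equations (1.5) and (1.7) give (2.1) and (2.2). Condition (1.8) reads

$$|\varepsilon^n|\le\beta|T\varepsilon^n-(1-T)\sigma^n| .$$

At negative indices $\sigma^n-\tau\nabla P^n$ equals $\rho^0$ rather than zero, which affects this formula only for $n\le\ell$. Also $u^n-\tilde u^n=\delta^3e^n+\delta^3U^n$. Hence (2.3) and (2.4) hold with

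$$\gamma_n=\tau\|(1-T)P^n\|_H+\|\delta^3U^n\|_K+|\rho^0|\,\mathbf 1_{\{n\le\ell\}} .$$

By (2.8), $\sum\gamma_n^2\le C\Delta^2$.

For $n=0,1,2$ we have $\varepsilon^n=\xi^n=0$. Take $\gamma_n=0$ and $N_n=0$, and let (2.1) and (2.2) define $F^n$ and $g^n$. Then $|(F^n,e^n)|\le CI_0^2$ and $|g^n|\le CI_0$. Lemma 2.1 now applies. □

**Theorem 2.3.** *Let $(\beta,\ell,\omega)$ be admissible and $\alpha\le\alpha_0$. For all $\tau>0$ and $j\ge3$, every sequence generated by Steps 1–3 satisfies*

$$\begin{aligned}
&|u^j|^2+\tau^2\|p^j\|_H^2+\sum_{n=3}^j\Big(\tau\|u^n\|_A^2+\|Bu^n\|_{H^{-1}}^2+|\delta^2u^n|^2+\|\xi^n\|_{K^{-1}}^2\Big)\\
&\qquad\le C\Big(\sum_{n=0}^2\big(\|u^n\|_K+\tau\|p^n\|_H\big)+\tau\sum_{n=3}^j|f^n|\Big)^2 .
\end{aligned}\tag{2.15}$$

*The constants $C$ and $\alpha_0$ depend only on $\beta$, $\ell$ and $\omega$.*

*Proof.* Apply Lemma 2.2 with $U=P=0$ and $J=j$. Then $\Delta=I_0$, and the sums in (2.14) are at most $Y\tau\sum|f^n|$. Finally, $\tau\|p^j\|_H\le|\rho^j|+|\varepsilon^j|$. □

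As in [3], the energy does not depend on the inner solver. It contains $\|s^n\|_{H^{-1}}$, a quantity that the algorithm never computes.

## 3. Examples of Instability.

We now run the usual scheme (1.3)–(1.4) with exact velocity solves and inexact pressure solves. Take $f=0$, $M=I$ and $H=I$, and let $B$ select a subset of the coordinates. Put $a=3\omega/2$, $d^n=\Pi u^n$ and $w^n=\tau\nabla p^n$. In these variables the exact solution of (1.4) is $\sigma^n=w^{n-1}+ad^n$.

Let the initial guess be $T_0w^n$, where $T_0$ is any real polynomial in $\zeta$ with $T_0(0)=0$. The scheme is then

$$Du^n+\tau(A+N_n)u^n+Ew^n=0,\qquad|w^n-\sigma^n|\le\beta|T_0w^n-\sigma^n|. \tag{3.1}$$

**Theorem 3.1.** *Let $0<\beta<1$, $0<\omega\le1$, $c_0>0$ and $T_0$ be given. There are $r>1$, independent of $\tau$, and skew-symmetric $5\times5$ matrices $N_n$ with $\tau\|N_n\|\le c_0$, such that (3.1) with $A=0$ has a solution with $|u^n|=r^n|u^0|\neq0$.*

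*Proof.* Let $V=\mathbb R\times\mathbb C^2$ with its real inner product, and let $R=\mathbb C^2$. Choose $\zeta_1$ on the unit circle such that $\eta=\frac12|T_0(\zeta_1)-1|>0$. For $r\ge1$ and small $\theta>0$ put $x_1=\zeta_1/r$ and $x_2=e^{i\theta}/r$. For all integers $n$ define

$$d^n=\Big(\frac{1-x_1}{a}\,x_1^{-n},\;x_2^{-n}\Big),\qquad w^n=\Big(x_1^{-n},\;\frac{a+i\beta\eta}{1-x_2}\,x_2^{-n}\Big).$$

Then $w^n-\sigma^n=(0,i\beta\eta x_2^{-n})$. The first component of $T_0w^n-\sigma^n$ is $(T_0(x_1)-1)x_1^{-n}$. So the inequality in (3.1) holds when $r$ is close to 1.

We have $(Dd^n+Ew^n,d^n)=-Wr^{2n}$, with $W$ independent of $n$ and continuous in $r$. The contribution of the first component does not depend on $\theta$. For $r=1$, the contribution of the second is

$$\operatorname{Re}\Big(D(e^{i\theta})+\frac{(a+i\beta\eta)E(e^{i\theta})}{1-e^{i\theta}}\Big)=-\frac{\beta\eta}{2}\cot\frac\theta2+O(1).$$

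We can therefore fix $\theta$ so that $W\ge1$ for all $r$ close to 1.

For such $r>1$ set $u^n=(\kappa r^n,d^n)$, where $\kappa^2=W/D(1/r)$. Then $z^n=Du^n+Ew^n$ is orthogonal to $u^n$. In real coordinates, the skew-symmetric matrix

$$\tau N_n=\frac{u^n(z^n)^t-z^n(u^n)^t}{|u^n|^2}$$

maps $u^n$ to $-z^n$, which is the equation in (3.1). Its norm is $|z^n|/|u^n|\le D(1/r)+C/\kappa$. This tends to zero as $r\downarrow1$. □

At a fixed time, this solution is unbounded as $\tau\to0$. Neither a smaller fixed tolerance, nor a higher order of extrapolation, nor a smaller Courant number $\tau\|N_n\|$ excludes such examples. By Lemma 4.2 of [3], each inner solve here is one step of an iteration with a symmetric, positive definite matrix $\hat C_n$ and convergence rate at most $\beta$.

For the customary guess $T_0=\zeta$, instability also occurs with constant matrices and a fixed linear solver. Let $R=\mathbb C$, and let the solver multiply the exact increment by $\psi=1+i\beta$, so that $\delta w^n=a\psi d^n$. We look for solutions proportional to $x^{-n}$ with $0<|x|<1$.

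First take $V=\mathbb C^2$, with $R$ the second factor, and $N_n=0$. Let $\tau A$ have the eigenvalue $\kappa$ in the direction $(\sqrt{1-t^2},t)$ and the eigenvalue $1/\kappa$ in the orthogonal direction. After multiplication by $\kappa(1-x)$, the characteristic determinant tends, as $\kappa\to0$, to

$$(1-x)D(x)+a\psi t^2E(x).$$

For small $t$ this polynomial has the roots $1-x=\pm it\sqrt{a\psi}+O(t^2)$. One of them has $|x|<1$, and by Hurwitz's theorem it persists for small $\kappa>0$. Thus the instability can occur with a positive definite $A$ and no convection.

Second, consider a Fourier–Galerkin discretization of the inviscid Oseen equations with a constant wind. The gradients with wave vectors $\pm k$ form an invariant copy of $\mathbb C$, on which $\tau N_n=ic$ with $c$ real. The characteristic equation

$$(1-x)(D(x)+ic)+a\psi E(x)=0$$

has the root $1-x=ia\psi/c+O(c^{-2})$. It satisfies $|x|<1$ when $c$ is large and negative.

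Our last example concerns the new scheme without damping.

**Theorem 3.2.** *Let $\ell=\omega=1$ and $\beta>3/61$. Then Steps 1–3 admit exponentially growing solutions with $V=R=\mathbb R$, $A=N_n=0$, $f=0$ and $\alpha=0$.*

*Proof.* Use the solver $\varepsilon^n=-\beta\big(T\varepsilon^n-(1-T)\sigma^n\big)$, in the notation of Lemma 2.2. Steps 1 and 2 combine to $\sigma+E\varepsilon=0$. A solution proportional to $x^{-n}$ therefore exists if

$$1+\beta\big(T(x)+(1-T(x))E(x)\big)=0 .$$

The left-hand side equals 1 at $x=0$ and $1-61\beta/3<0$ at $x=-1$. So there is a root $x\in(-1,0)$.

It remains to excite this mode from the prescribed start, in which $\varepsilon^n=0$ for $n\le2$. Choose $u^0=u^1=0$, $u^2=2/3$, $p^0=p^1=0$ and $p^2=1/\tau$, and extend by zero. Let $b^2=1$ and $b^n=0$ otherwise. Then, for all $n$,

$$\sigma+E\varepsilon=b,\qquad\varepsilon+\beta T\varepsilon-\beta(1-T)\sigma=-\beta b .$$

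Hence

$$\sum_n\varepsilon^nx^n=\frac{-\beta x^2T(x)}{1+\beta\big(T(x)+(1-T(x))E(x)\big)} .$$

Since $T(x)=x(2-x)$ does not vanish in $(-1,0)$, this function has a pole there. So $\varepsilon$ grows exponentially. So does $\sigma$, because $E$ does not vanish there either, and so does $u=\frac23\delta\sigma$. □

## 4. Accuracy and Cost of the Inner Iterations.

We return to Steps 1–3 with admissible parameters, $\alpha\le\alpha_0$ and $N_n=N(2u^{n-1}-u^{n-2})$. Let $J\tau=t_*$ be the final time, and put $S=M+A$. For comparison sequences $U^n,P^n$ define $r^n\in V$ by

$$(r^n,v)=\big(f^n-\tau^{-1}DU^n-AU^n-N(2U^{n-1}-U^{n-2})U^n-\nabla EP^n,\,v\big). \tag{4.1}$$

**Theorem 4.1.** *Suppose that for every $\kappa>0$ there is $\Lambda_\kappa$ such that*

$$|(N(w)U^n,v)|\le\kappa\big(\|w\|_A^2+\|v\|_A^2\big)+\Lambda_\kappa\big(|w|^2+|v|^2\big) \tag{4.2}$$

*for all $v,w\in V$ and $n\le J$. Then, for $\tau\le\tau_0$,*

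$$\max_{n\le J}|u^n-U^n|^2+\tau\sum_{n=0}^J\|u^n-U^n\|_A^2\le C\Big(\Delta^2+\tau\sum_{n=3}^J\|r^n\|_{S^{-1}}^2\Big), \tag{4.3}$$

*with $\Delta$ given by (2.13). Here $C$ and $\tau_0$ depend only on $\beta,\ell,\omega,t_*$ and the numbers $\Lambda_\kappa$.*

*Proof.* With $e=u-U$, the defect in (2.12) satisfies

$$(F^n,e^n)=\tau(r^n,e^n)-\tau\big(N(2e^{n-1}-e^{n-2})U^n,e^n\big).$$

Apply Lemma 2.2 on the interval $0\le n\le j$. By (4.2) and Young's inequality,

$$Y_j^2\le C\Delta^2+C\kappa\,\tau\sum_{n\le j}\|e^n\|_A^2+C_\kappa\tau\sum_{n\le j}|e^n|^2+C_\kappa\tau\sum_{n=3}^j\|r^n\|_{S^{-1}}^2 .$$

Choose $\kappa$ with $C\kappa\le1/2$, and then $\tau_0$ with $C_\kappa\tau_0\le1/2$. The discrete Gronwall lemma gives (4.3). □

The inner iterations enter (4.3) only through the constants and the last term of (2.13). For sequences that are smooth in time, that term is $O(\tau^2)$.

We close this section by counting the work. Step 3 requires one application of a solver with contraction number $\beta$. Step 1 is a linear system with the matrix $K_n=\frac32M+\tau(A+N_n)$. In terms of the Courant number $c_n=\tau\|N_n\|$,

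$$(K_nv,v)\ge\|v\|_K^2,\qquad\|K_nv\|_{K^{-1}}\le(\tfrac32+c_n)\|v\|_K. \tag{4.4}$$

Suppose that an iteration started at $\tilde u^n$ reduces the $K$ norm of the error by the factor $\theta<1$. Then (1.6) holds as soon as

$$(\tfrac32+c_n)\frac{\theta}{1-\theta}\le\alpha .$$

Given a preconditioner spectrally equivalent to $K$, (4.4) shows that a damped Richardson iteration achieves this in a number of steps depending only on $\alpha$, $c_n$ and the equivalence constants.

Assume that the matrices are sparse, and that this preconditioner and the pressure solver have linear cost. Then every time step with bounded Courant number costs a fixed number of operations per unknown, without a factor $\log(1/\tau)$. For the Stokes equations, $c_n=0$ for all $\tau$. Large Courant numbers make Step 1 more expensive but do not affect Theorem 2.3.

## 5. An Application to the Navier–Stokes Equations.

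Consider

$$u_t-\nu\nabla^2u+u\cdot\nabla u+\nabla p=f,\qquad\operatorname{div}u=0\qquad\text{in }\Omega\times(0,t_*), \tag{5.1}$$

in two or three dimensions, with $f\in C([0,t_*];L^2)$. The domain is either a bounded Lipschitz polyhedron, with $u=0$ on its boundary, or a flat torus.

We use the mini-element [2] on quasi-uniform, shape regular simplicial meshes of size $h\le1$. The space $V$ consists of continuous piecewise linear fields enriched by bubbles. Pressures are continuous, piecewise linear and of mean zero. Let $H$ be their stiffness matrix. The setting of section 2 then holds with $X=L^2$ and the ordinary gradient, and $M$ never has to be inverted. Put $t_n=n\tau$, $f^n=f(t_n)$ and

$$(Au,v)=\nu(\nabla u,\nabla v)+\mu(\operatorname{div}u,\operatorname{div}v),$$

$$\begin{aligned}(N(w)u,v)=c(w;u,v)&=\tfrac12(w\cdot\nabla u,v)-\tfrac12(w\cdot\nabla v,u)\\&=\big(w\cdot\nabla u+\tfrac12(\operatorname{div}w)u,\,v\big),\end{aligned}$$

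where $\mu\ge0$ is fixed. Throughout, $(\beta,\ell,\omega)$ is a fixed admissible triple, $\alpha\le\alpha_0$ and $\tau\le1$. No relation between $\tau$ and $h$ is assumed.

Let $I_hv$ be the linear interpolant of $v$, corrected by bubbles so that its mean on each element equals that of $v$. For fields satisfying the boundary conditions, $I_h$ is bounded in $W^{1,\infty}$, and

$$\Pi I_hv=\Pi v,\qquad\|v-I_hv\|_{L^\infty}+h\|\nabla(v-I_hv)\|_{L^\infty}\le Ch^2\|v\|_{C^2}. \tag{5.2}$$

The identity holds because discrete pressure gradients are piecewise constant.

Our first result needs no smoothness. Let $\mathcal V$ be the space of smooth, compactly supported, solenoidal fields. By a weak solution we mean a solenoidal $u\in L^\infty(L^2)\cap L^2(H^1)$ that satisfies the boundary conditions and

$$(u(t),\phi)=(u_0,\phi)+\int_0^t\big((f,\phi)-\nu(\nabla u,\nabla\phi)-c(u;u,\phi)\big)\,dt' \tag{5.3}$$

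for each $\phi\in\mathcal V$ and almost all $t$. The energy inequality is not part of this definition.

**Theorem 5.1.** *Let $\nu>0$ be fixed, let $u_0$ belong to the $L^2$ closure of $\mathcal V$, and let $\tau,h\to0$. Assume that, for $n=0,1,2$, $u^n\to u_0$ in $L^2$ and $\|u^n\|_K+\tau\|p^n\|_H$ stays bounded. Then the step functions equal to $u^n$ on $(t_{n-1},t_n]$ have a subsequence that converges in $L^2(0,t_*;L^2)$ to a weak solution.*

*Proof.* By (2.15), the step functions are bounded in $L^\infty(L^2)\cap L^2(H^1)$. By (2.15) and (2.6),

$$\tau\sum\big(|\Pi u^n|^2+|\delta^2u^n|^2+\|\xi^n\|_{K^{-1}}^2\big)\le C\tau,\qquad\tau\sum|\delta u^n|^2\le C\tau^{1/2}. \tag{5.4}$$

Let $\phi\in\mathcal V$ and $\phi_h=I_h\phi$, so that $\Pi\phi_h=0$. Set

$$y^n=\big(u^n+\tfrac12\delta u^n+\delta\xi^n,\,\phi_h\big).$$

Then $y^2\to(u_0,\phi)$, and (1.5) gives

$$\tau^{-1}\delta y^n=(f^n,\phi_h)-(Au^n,\phi_h)-c(u^n-\delta^2u^n;u^n,\phi_h). \tag{5.5}$$

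The right-hand side is bounded in $L^2(0,t_*)$. So the step functions $y^n$ are precompact in $L^2(0,t_*)$, and by (5.2) and (5.4) the same is true of $(u^n,\phi)$.

For smooth $q$ we have $|(u^n,\nabla q)|\le C(|\Pi u^n|+h|u^n|)$, which tends to zero in $L^2(0,t_*)$. The fields $\phi$ and $\nabla q$ span a dense subspace of $L^2$. By Rellich's theorem, for each $\kappa>0$ there are finitely many of them, say $\chi_i$, with

$$|v|^2\le\kappa\|v\|_{H^1}^2+C_\kappa\sum_i(v,\chi_i)^2 .$$

Hence a subsequence converges strongly in $L^2(L^2)$ and weakly in $L^2(H^1)$ to a solenoidal limit. Sum (5.5) in time. By these convergences, (5.2) and (5.4), the result passes to the limit (5.3). □

Now let $\Omega$ be a convex polyhedron, $\nu>0$ and $\mu=0$. The Stokes problem is then $H^2\times H^1$ regular [6] [16]. The Stokes projection $(\bar u,\bar p)$ of a pair $(u,p)$ with $u$ solenoidal is the discrete pair defined by

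$$\Pi\bar u=0,\qquad\nu(\nabla(\bar u-u),\nabla v)+(\nabla(\bar p-p),v)=0\quad(v\in V).$$

The standard error estimates [2] [10], with an inverse inequality for the pressure, give

$$|u-\bar u|+h|\nabla(u-\bar u)|+h^2|\nabla\bar p|\le Ch^2\big(\|u\|_{H^2}+\|p\|_{H^1}\big). \tag{5.6}$$

**Theorem 5.2.** *Let $\Omega$ be a convex polyhedron, $\nu>0$ and $\mu=0$. Suppose that (5.1) has a solution with*

$$u\in C^3([0,t_*];H^2)\cap C([0,t_*];W^{1,\infty}),\qquad p\in C^3([0,t_*];H^1),$$

*and that $\|u^n-\bar u(t_n)\|_K+\tau\|p^n-\bar p(t_n)\|_H=O(\tau^2+h^2)$ for $n=0,1,2$. Then, for $\tau\le\tau_0$,*

$$\Big(\tau\sum_{n=0}^J|u^n-u(t_n)|^2\Big)^{1/2}\le C(\tau^2+h^2),$$

$$\Big(\tau\sum_{n=0}^J|\nabla(u^n-u(t_n))|^2\Big)^{1/2}\le C(\tau+h).$$

*The constants $C$ and $\tau_0$ are independent of $h$, $\tau$ and the inner solvers.*

*Proof.* A nonlinear inner solver prevents us from differencing the scheme in time. We difference an auxiliary linear problem instead, and use its solution in Theorem 4.1.

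Let $a^n\in V$ and $b^n\in R$ vanish for $n\le2$. For $n\ge3$ let them solve

$$(Da^n+\tau Aa^n+Eb^n,v)=(\bar F^n,v),\qquad\delta b^n=\tfrac32\omega\,\Pi a^n+\bar g^n, \tag{5.7}$$

where

$$\bar F^n=\tau u_t(t_n)-D\bar u^n+\tfrac23\tau\nabla D\delta\bar p^n,\qquad\bar g^n=-\tau\nabla\delta\bar p^n .$$

Set $\bar F^n=\bar g^n=0$ for $n\le2$. Taylor's theorem and (5.6) give

$$|\bar F^n|\le C\tau(\tau^2+h^2),\qquad|\bar g^n|\le C\tau^2,$$

and, for $n\ge4$,

$$|\delta\bar F^n|+|\delta\bar g^n|\le C\tau^2(\tau+h^2).$$

Apply Lemma 2.1 to $e=\delta a$ and $\rho=\delta b$, with $N_n$, $\varepsilon$, $\xi$ and $\gamma$ equal to zero. It yields $Y\le C\tau(\tau+h^2)$. Using the second equation in (5.7) and its difference, we deduce

$$\max_n|\Pi a^n|+\Big(\sum\big(|\delta^2b^n|^2+\|\delta^3a^n\|_K^2\big)\Big)^{1/2}\le C\tau(\tau+h^2), \tag{5.8}$$

$$\max_n|\nabla a^n|\le\sum|\nabla\delta a^n|\le CY/\tau\le C(\tau+h^2). \tag{5.9}$$

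To bound $a$ in $L^2$, let $z^n\in V$ and $q^n$ solve the discrete Stokes problem

$$\Pi z^n=0,\qquad(Az^n+\nabla q^n,v)=(a^n,v)\quad(v\in V).$$

Regularity and (5.6) give $|z^n|+|\nabla q^n|\le C|a^n|$. Take $v=z^n$ in (5.7). The term containing $b$ vanishes. By (2.5) in the $A$ inner product,

$$\sum(Da^n,z^n)=\sum(ADz^n,z^n)\ge0 .$$

Furthermore $(Aa^n,z^n)=|a^n|^2-(\nabla q^n,\Pi a^n)$. It follows that

$$\tau\sum|a^n|^2\le C\tau\sum|\Pi a^n|^2+C\tau^{-1}\sum|\bar F^n|^2\le C(\tau^2+h^2)^2. \tag{5.10}$$

Now set $U^n=\bar u^n+a^n$ and $\tau\nabla P^n=\tau\nabla\bar p^n+b^n$. The defect $g^n$ in (2.12) vanishes. By (5.6), (5.8) and the starting hypothesis, $\Delta\le C(\tau^2+h^2)$. By (5.9), $U^n$ is bounded in $H^1$. Hence

$$|c(w;U^n,v)|\le C\|w\|_{L^3}|\nabla v|\le C|w|^{1/2}|\nabla w|^{1/2}|\nabla v|,$$

which implies (4.2).

It remains to bound $r^n$. Write $u=u(t_n)$, $\eta=U^n-u$ and $\hat\eta=2U^{n-1}-U^{n-2}-u$. By (5.6), (5.9) and (5.10), both $\eta$ and $\hat\eta$ are $O(\tau+h)$ in $H^1$, uniformly in $n$. Both are $O(\tau^2+h^2)$ in the discrete $L^2(L^2)$ norm. Equations (5.1) and (5.7) give

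$$-(r^n,v)=c(\hat\eta;u,v)+c(u;\eta,v)+c(\hat\eta;\eta,v).$$

Since $c(u;\eta,v)=-(u\cdot\nabla v,\eta)$, we obtain

$$\|r^n\|_{S^{-1}}\le C\big(|\hat\eta|+|\eta|+|\nabla\hat\eta|\,|\nabla\eta|\big).$$

Thus the right-hand side of (4.3) is at most $C(\tau^2+h^2)^2$. Adding the bounds for $\eta$ completes the proof. □

These are the orders known for exact solves, and the differencing and duality arguments applied to (5.7) come from that theory [11] [18]. For convergence to weak solutions with exact solves, see [9]. Our final theorem shows that the order in time survives the inviscid limit.

**Theorem 5.3.** *Let $\Omega$ be a torus, $\mu>0$ and $0\le\nu\le1$. Suppose that (5.1) has a solution with $u,p\in C^3([0,t_*];C^2)$, and that*

$$\|u^n-I_hu(t_n)\|_K+\tau|\nabla(p^n-p(t_n))|=O(\tau^2+h)\qquad(n=0,1,2).$$

*Then, for $\tau\le\tau_0$,*

$$\max_{n\le J}|u^n-u(t_n)|\le C(\tau^2+h).$$

*The constants $C$ and $\tau_0$ are independent of $h$, $\tau$ and the inner solvers. They depend on $\nu$ only through the stated bounds on the solution and the starting values.*

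*Proof.* Define

$$U^n=I_h\Big(u+\frac{2\tau^2}{3\omega}\nabla p_t\Big)(t_n),\qquad\nabla P^n=\Pi\nabla p(t_n).$$

Since $\Pi u=0$, (5.2) gives

$$g^n=\tau\,\Pi\nabla\big(\tau p_t(t_n)-p(t_n)+p(t_{n-1})\big)=O(\tau^3).$$

Likewise $\|\delta^3U^n\|_K$ and $\tau\|\delta^2P^n\|_H$ are $O(\tau^3)$, except that $\tau\|\delta^2P^1\|_H=O(\tau^2)$. Hence $\Delta\le C(\tau^2+h)$.

Both $U^n$ and $2U^{n-1}-U^{n-2}$ differ from $u(t_n)$ by $O(\tau^2+h)$ in $W^{1,\infty}$. The second expression for $c$ therefore gives

$$|c(w;U^n,v)|\le C\big(|w|+\mu^{-1/2}\|w\|_A\big)|v| .$$

So (4.2) holds with constants independent of $\nu$.

Compare (4.1) with (5.1) term by term. The time derivative, convection and pressure terms have defects of size $O(\tau^2+h)$ in $L^2$. For the pressure we use $1-E=\frac23D\delta$ and $|(1-\Pi)\nabla p|\le Ch$. Because $\operatorname{div}u=0$ and $\nu\le1$, the defect in the $A$ term is at most $C(\tau^2+h)\|v\|_A$. Thus $\|r^n\|_{S^{-1}}\le C(\tau^2+h)$, and Theorem 4.1 gives the result. □
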